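\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\mcr}{\mathcal R}
\newcommand{\mcc}{\mathcal C}
\DeclareMathOperator{\rowsum}{rowsum}
\DeclareMathOperator{\colsum}{colsum}

\title{Finite Sinkhorn scaling and a sum of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 11C20}
\keywords{Matrix scaling, Sinkhorn limits, iterative proportional fitting}

\begin{document}

\begin{abstract}
If alternate row and column scaling gives a nonnegative matrix prescribed
row and column sums in finitely many steps, then two steps suffice.
This known theorem is proved here in a few lines, directly from the
definitions, by exhibiting a sum of squares that vanishes.
\end{abstract}

\maketitle

\section{The alternate scaling algorithm}

Fix vectors $\mbr=(r_1,\ldots,r_m)$ and $\mbc=(c_1,\ldots,c_n)$ with
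positive coordinates. Let $A=(a_{i,j})$ be a nonnegative $m\times n$
matrix for which all of the sums
\[
\rowsum_i(A)=\sum_{j=1}^n a_{i,j}
\qquad\text{and}\qquad
\colsum_j(A)=\sum_{i=1}^m a_{i,j}
\]
are positive. Call $A$ \emph{$(\mbr,\mbc)$-doubly stochastic} if
$\rowsum_i(A)=r_i$ and $\colsum_j(A)=c_j$ for all $i$ and $j$.
\emph{Row scaling} and \emph{column scaling} replace $A$ by
\[
\mcr(A)=\left(\frac{r_i\,a_{i,j}}{\rowsum_i(A)}\right)
\qquad\text{and}\qquad
\mcc(A)=\left(\frac{c_j\,a_{i,j}}{\colsum_j(A)}\right),
\]
respectively. Thus $\mcr(A)$ has row sums $r_i$, and $\mcc(A)$ has column
sums $c_j$. Both operations multiply each entry by a positive number, so
all row and column sums remain positive. Applying the two operations in
turn, starting with either one, produces a sequence
\begin{equation}\label{eq:sequence}
A=A_0\longrightarrow A_1\longrightarrow A_2\longrightarrow A_3
\longrightarrow\cdots.
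\end{equation}
The sequence \emph{terminates in exactly $L$ steps} if $A_L$ is its first
$(\mbr,\mbc)$-doubly stochastic term. If we transpose every term and
exchange $\mbr$ with $\mbc$, we get a sequence of the same kind, with row
and column scalings interchanged.

Termination in exactly two steps does occur. With $\mbr=\mbc=(1,1)$, a
matrix of rank one gives an example, as in~\cite{CN}:
\[
\begin{pmatrix}1&2\\3&6\end{pmatrix}
\xrightarrow{\ \mcc\ }
\begin{pmatrix}1/4&1/4\\3/4&3/4\end{pmatrix}
\xrightarrow{\ \mcr\ }
\begin{pmatrix}1/2&1/2\\1/2&1/2\end{pmatrix}.
\]

For square matrices with all $r_i=c_j=1$, Sinkhorn and Knopp~\cite{SK}
showed that~\eqref{eq:sequence} has a doubly stochastic limit whenever
$\prod_i a_{i,\sigma(i)}>0$ for some permutation $\sigma$. In that setting,
Nathanson~\cite{N1} obtained the bound $L\leq 2$ for $2\times 2$ matrices.
Terminating examples were given by Ekhad and Zeilberger~\cite{EZ} for
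$n=3$, and by Nathanson~\cite{N2} for every $n\geq 3$. Cohen and
Nathanson~\cite{CN} established $L\leq 2$ for all $m$, $n$, $\mbr$, and
$\mbc$. The bound had appeared in 2014 in a paper of Reffel~\cite{R},
where the algorithm is called iterative proportional fitting. (I have seen
Reffel's statement of the result but not his proof, so the comparison
below is with~\cite{CN}.)

The proof in~\cite{CN} factors the earlier iterates through the final
matrix $Z$, and constructs one vector in the kernel of $Z$ and another in
the image of $Z^t$. It then applies two lemmas: the orthogonality of these
two spaces, and an inequality proved by separating positive and negative
terms.

This note gives a proof that needs no lemmas. Two ideas are taken
from~\cite{CN}: it is enough to look at the last three matrices, and a
column scaling that changes no row sum yields a linear relation among the
columns. The simplification is to carry this relation one step
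\emph{backwards}, which is possible because row scaling preserves linear
relations among columns. Adding the rows then finishes the proof, and the
factorization, the second vector, the orthogonality, and the inequality
all drop out. Section~\ref{sec:finite} contains the whole argument.
Section~\ref{sec:infinite} is a supplement, showing that the same
computation also limits the speed of convergence when the sequence does
not terminate.

\section{At most two scalings}\label{sec:finite}

\begin{theorem}\label{thm:main}
Let $\mbr$ and $\mbc$ be positive vectors of lengths $m$ and $n$, and let
$A$ be a nonnegative $m\times n$ matrix with no zero row or column. If the
sequence~\eqref{eq:sequence} terminates in exactly $L$ steps, then
$L\leq 2$.
\end{theorem}

\begin{proof}
Suppose that $L\geq 3$. Transposing if necessary, we may write
$A_{L-2},A_{L-1},A_L$ as
\[
X\xrightarrow{\ \mcr\ }Y\xrightarrow{\ \mcc\ }Z.
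\]
Since $L-2\geq 1$, the matrix $X$ came from a column scaling, and so has
column sums $c_j$. Let $s_j>0$ be the column sums of $Y$, and put
$w_j=(c_j-s_j)/s_j$, so that $z_{i,j}=y_{i,j}+y_{i,j}w_j$.

Both $Y$ and $Z$ have row sums $r_i$, so $\sum_j y_{i,j}w_j=0$ for every
$i$. Each row of $X$ is a multiple of the corresponding row of $Y$, so
$\sum_j x_{i,j}w_j=0$ as well. Subtract, and sum over $i$:
\begin{equation}\label{eq:squares}
0=\sum_{i,j}(x_{i,j}-y_{i,j})\,w_j
 =\sum_j (c_j-s_j)\,w_j
 =\sum_j s_j w_j^2 .
\end{equation}
Hence every $w_j$ is zero, and $Y=Z$. This contradicts the minimality
of $L$.
\end{proof}

To relate the two proofs, note that the last sum in~\eqref{eq:squares}
equals the difference of the two sums in equations (5) and (7)
of~\cite{CN}. Those sums are derived there by separate arguments and then
compared by means of the inequality lemma.

\section{Infinitely many scalings}\label{sec:infinite}

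The double sum in~\eqref{eq:squares} can be evaluated whether or not $Z$
is $(\mbr,\mbc)$-doubly stochastic. Let $\mu$ be the smallest coordinate
of $\mbr$ and $\mbc$, and define the \emph{error} $e_k\geq 0$ by
\[
\mu e_k^2=\sum_i\frac{(\rowsum_i(A_k)-r_i)^2}{r_i}
         +\sum_j\frac{(\colsum_j(A_k)-c_j)^2}{c_j}.
\]
For $k\geq 1$, at least one of the two sums is zero. The next result is an
analogue of the classical inequality $\|Tv\|^2\leq\|v\|\,\|T^2v\|$ for a
real symmetric matrix $T$.

\begin{theorem}\label{thm:error}
For every $k\geq 2$,
\begin{equation}\label{eq:error}
e_k^2\leq(1+e_k)\,e_{k-1}\,e_{k+1}.
\end{equation}
If $e_2>0$ and $\sum_k e_k<\infty$, then there exists $\lambda>0$ such
that $e_{k+1}\geq\lambda e_k$ for all $k\geq 1$.
\end{theorem}

\begin{proof}
Transposing if necessary, write $A_{k-1},A_k,A_{k+1}$ as $X$, $Y=\mcr(X)$,
$Z=\mcc(Y)$. Again $X$ has column sums $c_j$. Define $s_j$ and $w_j$ as
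before, and let $p_i$ and $q_i$ be the row sums of $X$ and $Z$. Then
\[
x_{i,j}-y_{i,j}=\frac{p_i-r_i}{r_i}\,y_{i,j}
\qquad\text{and}\qquad
\sum_j y_{i,j}w_j=q_i-r_i.
\]
Summing $(x_{i,j}-y_{i,j})w_j$ by columns and by rows gives
\[
\sum_j\frac{(c_j-s_j)^2}{s_j}=\sum_i\frac{(p_i-r_i)(q_i-r_i)}{r_i}.
\]
The right side is at most $\mu e_{k-1}e_{k+1}$, by the Cauchy--Schwarz
inequality. From $(s_j-c_j)^2\leq c_j\mu e_k^2\leq c_j^2e_k^2$ we get
$s_j\leq(1+e_k)c_j$, so the left side is at least $\mu e_k^2/(1+e_k)$.
This proves~\eqref{eq:error}.

If $e_2>0$, then~\eqref{eq:error} and induction show that $e_k>0$ for all
$k\geq 1$. Division by $e_ke_{k+1}$ turns~\eqref{eq:error} into
\[
\frac{e_k}{e_{k+1}}\leq\frac{e_{k-1}}{e_k}+e_{k-1}\qquad(k\geq 2).
\]
Adding these inequalities shows that we may take
$1/\lambda=e_1/e_2+\sum_{k\geq 1}e_k$.
\end{proof}

Consequently, unless the algorithm terminates within two steps, its error
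cannot tend to zero faster than every geometric sequence.

\begin{thebibliography}{9}

\bibitem{CN}
A.~Cohen and M.~B.~Nathanson, Sinkhorn limits in finitely many steps,
arXiv:1912.00095, 2019.

\bibitem{EZ}
S.~B.~Ekhad and D.~Zeilberger, Answers to some questions about explicit
Sinkhorn limits posed by Mel Nathanson, arXiv:1902.10783, 2019.

\bibitem{N1}
M.~B.~Nathanson, Alternate minimization and doubly stochastic matrices,
arXiv:1812.11930.

\bibitem{N2}
M.~B.~Nathanson, Matrix scaling limits in finitely many iterations,
arXiv:1903.06778, 2019.

\bibitem{R}
F.~P.~Reffel, Termination of the iterative proportional fitting procedure,
Preprint 02/2014, Institut f\"ur Mathematik, Universit\"at Augsburg, 2014.

\bibitem{SK}
R.~Sinkhorn and P.~Knopp, Concerning nonnegative matrices and doubly
stochastic matrices, \emph{Pacific J. Math.} 21 (1967), 343--348.

\end{thebibliography}

\end{document}
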